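\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\St}{\mathcal S}
\newcommand{\B}{\mathfrak B}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Dep}{\mathrm{Dep}}
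\newcommand{\unif}{\mathrm{unif}}
\newcommand{\bdim}{\mathrm{bdim}}

\title{Blindness Is the Only Obstruction: Exact Minimax Risk Floors
under Arbitrary Supervision Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner supervised by a judge, a demonstrator, or a weak labeler sees
outputs that depend on the intended reading of its task, but it never sees its
own loss. If the outputs are independent of the reading, ambiguity causes a risk
floor. We prove a converse. For every class of readings, every channel, and
every bounded loss on finite alphabets, the limiting distribution-free minimax
risk is determined exactly by priors that make the outputs at different inputs
asymptotically independent. For set-valued channels, exactly independent priors
suffice, and they determine the sample complexity at every risk level up to
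factors that do not depend on the class. When there are finitely many local
states, the floor is the largest value of a target-blind game that the class
shatters on arbitrarily many inputs, and a single combinatorial dimension
bounds the sample complexity linearly. It follows that a zero--one floor with
$C$ answers and set-valued supervision is either zero or at least $1/C^2$. We
also characterize agnostic learning from demonstrations for all classes on a
finite label set. The main tool is an entropic Sauer--Shelah inequality that
turns approximate independence into exact independence.
\end{abstract}

\section{Introduction}\label{sec:intro}

A task stated in natural language usually has several readings, and the
supervision collected for it reveals only part of the intended one. A
language-model judge may return the same verdict under two readings. A
demonstrator shows one acceptable answer and says nothing about the others. A
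weak labeler returns a set of candidates. \citet{nlpac} introduced the NL-PAC
framework for the extreme case, a \emph{target-blind} channel whose law does
not depend on the reading. If every pointwise selection from sets of $k(x)$
admissible labels is a possible target, the minimax risk is $\E[1-1/k(X)]$ at
every sample size. That paper lists two restrictions among its directions for
future work: real readings couple their labels across inputs, and real channels
carry some information about the reading. We remove both and ask for the floor
of an arbitrary class under an arbitrary channel, and for the number of
examples needed to approach it.

The classical dimensions do not answer this question. The VC and Natarajan
theorems concern a learner that observes the label against which it is scored,
and they decide whether the floor is zero. In our setting the learner cannot
compute an empirical risk or validate a predictor. Error can persist because
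the channel hides the reading, because the class is too rich, or because of the
two together. Example~\ref{ex:59} has floor $5/9$, although each output leaves
only two candidate labels.

Formally, call a prior on readings \emph{independent} on a tuple of inputs if
it makes the outputs at those inputs mutually independent. Its \emph{blind
value} at an input is the Bayes risk there with no data. The \emph{blind mass}
of a tuple is the largest total blind value of an independent prior on a
subtuple. We show that blind mass accounts for all persistent risk, with no
loss in the constant.

\paragraph{Contributions.}
Let $C$ be the number of answers and $K$ the number of channel outputs.
\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{Exact floors.} For every class and channel, the limiting minimax
risk equals the limiting blind mass per input, where independence may fail by a
vanishing amount (Theorem~\ref{thm:general}).
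\item \textbf{Sample complexity.} For set-valued channels, let $w_d$ be the
largest blind mass per input on $d$ inputs. Risk $w_d-\eps$ requires
$\Omega(\eps^2d/C)$ examples, and risk $w_d+\eps$ is attained with
$O((d+1/\eps)\,\eps^{-6}\log K\log^2C)$ examples (Theorem~\ref{thm:main}). The
guarantee adapts to the input distribution and can be certified from unlabeled
inputs (Proposition~\ref{prop:cert}).
\item \textbf{A combinatorial characterization.} With finitely many local
states, noisy or not, the floor is the value of one of finitely many explicit
target-blind games. A level $\gamma$ can be approached exactly when a
\emph{blind dimension} $\bdim_\gamma$ is finite, and a number of examples linear
in that dimension suffices (Theorem~\ref{thm:finite}).
\item \textbf{Consequences.} Under set-valued supervision, any zero--one risk
guarantee below $1/C^2$ can be improved to zero, and this threshold is sharp
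(Corollary~\ref{cor:gap}). We characterize agnostic learning from
demonstrations for every class on a finite label set
(Corollary~\ref{cor:agnostic}).
\end{enumerate}

\paragraph{Adjacent literatures.}
When true labels are observed, learnability has been characterized for binary,
multiclass, partial, and comparative problems
\citep{vc,natarajan,brukhim,partial,hupeale}, and real-valued classes are
understood at the exact scale \citep{aiyer,ahmw}. \citet{dice,fine} describe
attainable cost-sensitive guarantees through zero-sum games and shattered label
sets. Their work is the precedent for Theorem~\ref{thm:finite} in the observed
case. Our use of several cubes shattered on the same inputs extends the mutual
VC dimension of \citet{hupeale}.

When the loss is hidden, small ambiguity degree \citep{cour,liu} and separation
\citep{wang} are sufficient conditions for learning classes of bounded
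complexity. \citet{joshi} learn finite reward classes from demonstrations. The
closest work is that of \citet{multi}. They characterize realizable learning
from demonstrations through intersections of hypotheses, also for countable
label sets. They characterize agnostic learning for classes that satisfy a
nondegeneracy condition, and show that their criterion fails without it. These
results concern vanishing error or vanishing excess error. To our knowledge, no
earlier result determines the floor for arbitrary classes, channels, and hidden
losses.

\paragraph{Relation to classical theory.}
We use three known tools: the leave-one-out reduction \citep{hlw}, the pinning
lemma \citep{montanari,rt}, and concentration of self-bounding functions
\citep{blm}. For noiseless binary classification, blind mass is half the
empirical VC dimension studied by \citet{steele}. Our games maximize over
indistinguishable mixtures, as \citet{rustichini} does for partial monitoring.
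The new tool is Lemma~\ref{lem:round}. Classical shattering lemmas
\citep{sauer,shelah,km,pajor} find a full cube in a projection of a dense set,
and recent variants show that random projections of a dense set are nearly
uniform \citep{korten}. We need more, because a hidden loss can depend on all
coordinates, including those that are projected away. Our lemma lifts an exactly
uniform projection to a measure of small relative entropy while preserving
prescribed scores. Its coordinatewise induction is modeled on Pajor's.

\paragraph{Scope of the guarantee.}
Our floors are worst-case over the input distribution, whereas \citet{nlpac}
fixes that distribution. The answer and output alphabets are finite. The
dependence on $\eps$ is not optimized and is weaker than the known rates in the
special cases above.

\paragraph{Roadmap.}
Section~\ref{sec:setup} defines blind mass. Section~\ref{sec:floors} states the
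three characterizations, Section~\ref{sec:cert} derives their consequences, and
Section~\ref{sec:discussion} discusses limitations.
Appendix~\ref{app:proofs} contains the deferred proofs.

\section{Setup and Blind-Mass Geometry}\label{sec:setup}

\subsection{Readings and supervision channels}

The input space $\X$ is countable, for instance the set of token strings. This
assumption serves to avoid questions of measurability. The answer set $\Y$ and
the output set $\Z$ are finite, with $C=|\Y|\ge2$ and $K=|\Z|\ge2$. We write
$\Delta(\cdot)$ for the probability simplex, and logarithms are natural.

\begin{definition}[States, readings, and environments]
A \emph{state} is a pair $s=(\ell,Q)$ of a loss vector $\ell\in[0,1]^{\Y}$ and
an output law $Q\in\Delta(\Z)$. A \emph{reading} $\theta$ assigns to each input
$x$ a possibly empty set $\theta(x)$ of permitted states. Fix a class $\Theta$
of readings for which some $\theta(x)$ is nonempty. An \emph{environment} is a
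law of a pair $(X,S)$, with $S$ finitely supported given $X$, such that for some
$\theta\in\Theta$ we have $S\in\theta(X)$ almost surely. Given $X$ and
$S=(\ell,Q)$, the channel emits $Z\sim Q$.
\end{definition}

A learner receives $m$ independent copies of $(X,Z)$ and returns a randomized
predictor $h\colon\X\to\Delta(\Y)$. The \emph{risk} of $h$ is $\E\,\ell(h(X))$
on a fresh copy of $(X,S)$, where $\ell$ is extended linearly. Let $R_m$ be the
infimum over learners of the supremum over environments of the expected risk.
The \emph{floor} is the decreasing limit
\[
R_\infty:=\lim_{m\to\infty}R_m .
\]

The channel is \emph{set-valued} if every permitted state has a point-mass
output law. Such a channel need not be deterministic, since an environment may
randomize among the permitted states. The problem is \emph{finite-state} if all
permitted states lie in one finite set $\St$. A polytope of permitted output
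laws, such as a Massart or ambiguity-degree constraint, is represented by its
vertices. Table~\ref{tab:models} lists some instances.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Problem}&\textbf{Reading}&\textbf{Loss of answer $y$}&\textbf{Permitted output}\\
\midrule
Judge supervision&target $f$&$\one\{y\ne f(x)\}$&a kernel $Q_f(\cdot\mid x)$\\
Classification&(partial) concept $f$&$\one\{y\ne f(x)\}$&$z=f(x)$\\
Partial labels&target $f$&$\one\{y\ne f(x)\}$&allowed laws of sets $z\ni f(x)$\\
Demonstrations&set-valued $\sigma$&$\one\{y\notin\sigma(x)\}$&any $z\in\sigma(x)$\\
Agnostic, with cost $c$&benchmark $f$&$\frac12(1+c(y,z)-c(f(x),z))$&any $z$\\
\bottomrule
\end{tabular}
\caption{Instances of the model. In the last row, risk $1/2$ means zero excess
cost.}
\label{tab:models}
\end{table}

\subsection{Independent priors and blind mass}

Let $x=(x_j)_{j\in J}$ be a finite tuple of inputs, with repetitions allowed. A
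\emph{scenario} on $x$ is a tuple of states $(s_j)_{j\in J}$ such that one
reading $\theta\in\Theta$ satisfies $s_j\in\theta(x_j)$ for all $j$. A
\emph{prior} on $x$ is a finitely supported law $\pi$ on scenarios. Given the
scenario, with states $S_j=(\ell_j,Q_j)$, draw $Z_j\sim Q_j$ independently.
Scenarios and priors restrict to subtuples.

For a random variable $V$, the Bayes risk at $j$ given $V$ is
\[
r_j(V):=\E\min_{y\in\Y}\E[\ell_j(y)\mid V].
\]
Additional information cannot increase it. The \emph{blind value} and the
\emph{leave-one-out value} at $j$ are
\[
b_j(\pi):=\min_y\E\,\ell_j(y),\qquad b_j^\circ(\pi):=r_j(Z_{-j})\le b_j(\pi),
\]
where $Z_{-j}=Z_{J\setminus\{j\}}$. The total correlation $\TC(V)$ of a random
vector is the relative entropy of its law with respect to the product of its
marginals. We put $\TC(\pi):=\TC(Z_J)$ and call $\pi$ \emph{independent} if
$\TC(\pi)=0$.

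\begin{definition}[Blind mass]
For $x\in\X^d$ and $\eta\ge0$, let
\[
W^\eta(x):=\sup\Bigl\{\sum_{j\in D}b_j(\pi):\ D\subseteq[d],\
\pi\text{ a prior on }x_D,\ \TC(\pi)\le\eta\Bigr\}.
\]
The \emph{blind mass} is $W:=W^0$. Replacing $b_j$ by $b_j^\circ$ in its
definition gives $W^\circ\le W$. Put
\[
w_d:=\frac1d\sup_{x\in\X^d}W(x),\qquad w_d(P):=\frac1d\,\E_{X\sim P^d}W(X),
\]
and define $w_d^\eta$, $w_d^\circ$, and $w_d^\circ(P)$ in the same way.
\end{definition}

\begin{example}[Two extreme cases]
Suppose the readings are all selections from admissible sets of sizes $k(x)$,
and the channel is target-blind. Every prior is then independent. The cyclic
selectors of \citet{nlpac} give $W(x)=\sum_j(1-1/k(x_j))$, so $w_d(P)$ equals
the value $V_\tau^\star$ of that paper for every $d$.

In noiseless binary classification, the inputs with nonconstant labels under an
independent prior form a shattered set. Hence $W(x)$ is half the VC dimension of
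the class restricted to $x$. With more labels, $W(x)$ lies between half the
restricted Natarajan dimension and that dimension.
\end{example}

\begin{remark}[A random-label formula]
Suppose the channel is set-valued, and let $q$ be a product law supported on
output vectors of scenarios on $x_D$. The minimax theorem gives
\[
\sup_{\pi:\,Z_D\sim q}\ \sum_{j\in D}b_j(\pi)
=\min_{h\in\Delta(\Y)^D}\ \E_{z\sim q}\
\sup_{\text{scenarios with outputs }z}\ \sum_{j\in D}\ell_j(h_j).
\]
Blind mass thus resembles Rademacher complexity: draw the outputs as independent
noise, and measure the largest loss among readings consistent with them.
\end{remark}

\begin{lemma}[Self-bounding property]\label{lem:self}
Fix a tuple $x$. Both $F(D)=W(x_D)$ and $F(D)=W^\circ(x_D)$ are nonnegative and
satisfy
\begin{equation}\label{eq:self}
0\le F(D)-F(D\setminus\{j\})\le1,\qquad
\sum_{j\in D}\bigl(F(D)-F(D\setminus\{j\})\bigr)\le F(D).
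\end{equation}
\end{lemma}

\begin{proof}
Nonnegativity and monotonicity hold by definition. Take an independent prior
whose total value is within $\xi$ of $F(D)$. Deleting $j$ preserves independence
and does not decrease the other values. So $F(D)-F(D\setminus\{j\})$ is at most
$\xi$ plus the contribution of $j$. The contributions lie in $[0,1]$ and sum to
at most $F(D)$. Let $\xi\downarrow0$.
\end{proof}

\section{Risk Floors and Exact Minimax Values}\label{sec:floors}

\subsection{Set-valued channels}

\begin{theorem}[Blind mass determines the minimax risk]\label{thm:main}
Suppose the channel is set-valued.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{(Lower bound.)} For all $m,d\ge1$,
\[
R_m\ge\max\Bigl\{w_d-\tfrac12\sqrt{Cm/d},\ \ w_d^\circ-m/d\Bigr\}.
\]
\item \emph{(Upper bound.)} There are a universal constant $c$ and, for each
$m$, a learner with the following property. If $d\ge1$, $\eps\in(0,1]$, and
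\[
m\ge c\,(d+1/\eps)\,\eps^{-6}\log K\,\log^2C,
\]
then its expected risk in every environment with input law $P$ is at most
$w_d^\circ(P)+\eps\le w_d+\eps$.
\end{enumerate}
In particular, $R_\infty=\lim_dw_d=\inf_dw_d$.
\end{theorem}

Write $m(\gamma)=\min\{m\ge1:R_m\le\gamma\}$ and
$d(\gamma)=\min\{d\ge1:w_d\le\gamma\}$, with $\min\varnothing=\infty$. The
theorem says that these quantities are linearly equivalent at every level:
\[
d(\gamma+\eps)\le\Bigl\lceil\frac{C\,m(\gamma)}{4\eps^2}\Bigr\rceil,\qquad
m(\gamma+\eps)=O\Bigl(\frac{(d(\gamma)+1/\eps)\log K\log^2C}{\eps^6}\Bigr).
\]
If $d(\gamma)$ is defined with $w_d^\circ$, the first bound becomes
$\lceil m(\gamma)/\eps\rceil$, and the alphabets enter only through their
logarithms.

The upper bound rests on the following inequality. Here $\unif$ is the uniform
law on the relevant finite set.

\begin{lemma}[Entropic Sauer--Shelah inequality]\label{lem:round}
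Let $\mu$ be a law on $[M]^k$ with support $F$. Let
$\phi_1,\dots,\phi_k\colon F\to[-1,1]$ and $0<\lambda\le1/2$. For
$D\subseteq[k]$, define
\[
\Psi(D):=\sup\Bigl\{\lambda\,\E_\nu\sum_{j\in D}\phi_j-\tfrac12\KL(\nu\|\unif):\
\nu\in\Delta(F),\ \nu_D\text{ is uniform on }[M]^D\Bigr\},
\]
where $\nu_D$ is the marginal on $D$ and $\sup\varnothing=-\infty$. If $D$
contains each index independently with probability $\rho=1/(20M)$, then
\[
\log\E_D\,e^{\Psi(D)}\ \ge\
\rho\lambda\,\E_\mu\sum_{j=1}^k\phi_j-\KL(\mu\|\unif)-2\rho\lambda^2k .
\]
\end{lemma}

A set $D$ with $\Psi(D)>-\infty$ is fully shattered by $F$. Taking
$\phi_j\equiv1$ therefore recovers the classical fact that a set of nearly full
entropy shatters linearly many coordinates.

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}; full proofs in Appendix~\ref{app:proofs}]
For (a), a small random subset of independent outputs says little about any one
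loss. For (b), minimax duality turns a hard problem into a prior with large
leave-one-out value. Revealing some outputs makes a block of linear size nearly
independent in entropy per coordinate. Hiding each remaining output in a short
random list reduces the alphabet to $[M]$. Lemma~\ref{lem:round} then makes a
subset of linear size exactly independent. Its entropy term ensures that the
leave-one-out value survives after a random erasure of coordinates.
\end{proof}

\subsection{Arbitrary channels}

For a noisy channel, exact independence is too strict. Consider constant output
laws $\mathrm{Bernoulli}(q)$, $q\in[0,1]$, with target $\one\{q>1/2\}$. The floor
is $1/2$, but an independent prior on two or more inputs is concentrated on one
$q$. A vanishing tolerance repairs this.

\begin{theorem}[Exact floor of an arbitrary channel]\label{thm:general}
For every class $\Theta$, all $m,d\ge1$, and all $\eta>0$,
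\[
R_m\ \ge\ w_d^\eta-\tfrac12\sqrt{\frac{Cm}d}-\frac{m^2}{2d}-\sqrt{2\eta},
\qquad\text{and, if }m\ge d,\qquad
R_m\ \le\ w_d^\eta+\frac{2d^2\log K}{\eta m}.
\]
Consequently,
$R_\infty=\inf_{d\ge1,\,\eta>0}w_d^\eta=\lim_{d\to\infty,\,\eta\downarrow0}w_d^\eta$.
\end{theorem}

\begin{proof}[Proof sketch; full proof in Appendix~\ref{app:proofs}]
The lower bound follows the proof of Theorem~\ref{thm:main}(a), on the event that
no index is sampled twice. The upper bound needs only duality and pinning.
\end{proof}

\subsection{From blind mass to shattered blind games}

Now suppose that all permitted states lie in a finite set $\St$. For
$p\in\Delta(\St)$, write $\ell_p$ for the mean loss vector and $Q_p$ for the mean
output law.

\begin{definition}[Blind games and blind dimension]
A \emph{family} $\B$ is a nonempty collection of nonempty subsets of $\St$. Its
\emph{value} is
\[
v(\B):=\max\Bigl\{\min_{y}\sum_{B\in\B}\omega_B\,\ell_{p_B}(y):\
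\omega\in\Delta(\B),\ p_B\in\Delta(B),\ \text{all }Q_{p_B}\text{ are equal}\Bigr\},
\]
with $\max\varnothing=-\infty$. The family is \emph{shattered} on $x\in\X^d$ if,
for each $B\in\B$, every element of $B^d$ is a scenario on $x$. It is
\emph{persistent} if it is shattered on tuples of every length. The \emph{blind
dimension} $\bdim_\gamma(\Theta)$ is the supremum of the lengths of tuples on
which some family with $v(\B)>\gamma$ is shattered, and is $0$ if there are none.
\end{definition}

In the game defining $v(\B)$, nature picks a hidden index $B$ and then draws
states independently from $p_B$. The output law is the same for every $B$, so the
game is target-blind. The numbers $v(\B)$ depend only on $\St$. The class
$\Theta$ determines which families are shattered.

\begin{theorem}[Every finite-state floor is a blind floor]\label{thm:finite}
For every finite-state problem,
\[
R_\infty=\max\{v(\B):\B\text{ is persistent}\}.
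\]
In particular, $R_\infty\le\gamma$ if and only if $\bdim_\gamma(\Theta)<\infty$.
More precisely:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{(Lower bound.)} If $\B$ is shattered on a $d$-tuple, then
$R_m\ge v(\B)-m^2/d$. For a set-valued channel, $R_m\ge v(\B)-m/d$.
\item \emph{(Upper bound.)} For each $\eps>0$ there is a constant $c(\St,\eps)$,
independent of $\Theta$ and $\gamma$, such that $R_m\le\gamma+\eps$ whenever
$m\ge c(\St,\eps)\,(\bdim_\gamma(\Theta)+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch; full proof in Appendix~\ref{app:proofs}]
For (a), play the blind game on the shattered tuple. For (b), start from a prior
with large leave-one-out value. Reveal many outputs first, and then far fewer
states. The revealed states act as the hidden index: they make the states in a
block nearly independent, yet barely change the output law at a typical input.
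Applying Lemma~\ref{lem:round} to several copies of this index at once yields a
family shattered on linearly many inputs.
\end{proof}

For fixed $\St$, the floor thus takes only finitely many values as $\Theta$
ranges over all classes. For a set-valued channel, fixed $\gamma$, and fixed
small $\eps$, parts (a) and (b) show that $m(\gamma+\eps)$ is proportional to
$\bdim_\gamma+1$, up to constants independent of the class.

\begin{remark}[The square in part (a)]
On $d$ inputs, take one reading with target $0$ and fair-coin outputs. For each
$g\in\{0,1\}^d$, add a reading with target $1$ and outputs $g$. A family of value
$1/2$ is shattered on all $d$ inputs. Yet $O(\sqrt d)$ examples give any fixed
positive accuracy, because repeated inputs expose the coin. So the linear lower
bound does not extend to noisy channels.
\end{remark}

\begin{example}[A floor of $5/9$]\label{ex:59}
Let $\X$ be infinite, $\Y=\{1,2,3\}$, and $\Z=\{a,b\}$, with zero--one loss. A
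reading consists of an arbitrary output function $g\colon\X\to\Z$ and one of two
conventions. The first assigns targets $a\mapsto1$, $b\mapsto2$, and the second
assigns $a\mapsto3$, $b\mapsto1$. At any one input the output leaves two
candidate labels, which costs $1/2$.

The state sets of the two conventions form a persistent family. Every member $B$
of a persistent family lies within one convention, because some scenario lists
all of $B$. With weight $\omega$ on the first convention and probability $q$ of
output $a$, the three targets have probabilities
\[
P_1=\omega q+(1-\omega)(1-q),\qquad P_2=\omega(1-q),\qquad P_3=(1-\omega)q .
\]
At $(\omega,q)=(2/3,1/3)$ the largest is $4/9$. If all three were below $4/9$,
then $P_2+P_3>5/9$ would force $P_2P_3>4/81$, contradicting
$P_1\ge2\sqrt{P_2P_3}$. Hence $R_\infty=5/9$.
\end{example}

\section{Finite-Sample Certification and Consequences}\label{sec:cert}

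\subsection{Certification from unlabeled inputs}

\begin{proposition}[Two-sided certificate]\label{prop:cert}
Suppose the channel is set-valued. Draw $X\sim P^d$ and put $\widehat w=W(X)/d$.
For every $m$, we have $R_m\ge\widehat w-\frac12\sqrt{Cm/d}$. With probability at
least $1-\delta$, for all $m$ and $\eps$ as in Theorem~\ref{thm:main}(b), the
learner of that theorem has expected risk at most
\[
\widehat w+\sqrt{\frac{\log(1/\delta)}{2d}}+\eps
\]
in every environment with input law $P$.
\end{proposition}

\begin{proof}
The first claim follows from $\widehat w\le w_d$. By Lemma~\ref{lem:self},
replacing one input changes $W$ by at most $1$. McDiarmid's inequality gives
$w_d(P)\le\widehat w+\sqrt{\log(1/\delta)/(2d)}$ with probability at least
$1-\delta$. Finally, $w_d^\circ(P)\le w_d(P)$.
\end{proof}

\subsection{A gap above zero}

\begin{corollary}[Sharp gap]\label{cor:gap}
If the channel is set-valued and all losses lie in $\{0,1\}$, then $R_\infty=0$ or
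$R_\infty\ge1/C^2$. For every $C$, some such problem has floor exactly $1/C^2$.
\end{corollary}

\begin{proof}
The problem is finite-state. Suppose a persistent family has positive value,
attained with common output law $q$. For each $y$, some member $B_y$ contains a
state $s_y$ that has loss $1$ at $y$ and output $z_y$ in the support of $q$. Every
member contains a state with each output in that support. Define
$p_y\in\Delta(B_y)$ as follows: draw $y'$ uniformly from $\Y$ and take a state of
$B_y$ with output $z_{y'}$, using $s_y$ when $y'=y$. The laws $p_y$ have the same
output law, and their average gives each answer loss at least $1/C^2$. Averaging
those $p_y$ that belong to the same set shows that the persistent family
$\{B_y:y\in\Y\}$ has value at least $1/C^2$.

For sharpness, take $\X$ infinite and $\Z=\Y$. A reading is a pair
$(i,g)\in\Y\times\Y^{\X}$, with output $g(x)$ and loss $\one\{y=i=g(x)\}$. As in
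Example~\ref{ex:59}, the floor is $\max_{\omega,q\in\Delta(\Y)}\min_i\omega_iq_i$.
This equals $1/C^2$, since $\sum_i\sqrt{\omega_iq_i}\le1$.
\end{proof}

So a worst-case risk below $1/C^2$ at a single sample size implies that the risk
can be driven to zero, although the learner never observes a mistake.

\subsection{Deterministic predictors and agnostic demonstrations}

Call $\gamma$ \emph{PAC-attainable} if for all $\eps,\delta>0$ there are a sample
size and a learner that, in every environment, returns with probability at least
$1-\delta$ a deterministic predictor $\X\to\Y$ of risk at most $\gamma+\eps$.
Requiring a deterministic predictor adds one obstruction, which is visible at a
single input. Put
\[
u(\Theta):=\sup_{x\in\X,\ q\in\Delta(\Z)}\ \min_{y}\
\max\{\ell_p(y):\ \theta\in\Theta,\ p\in\Delta(\theta(x)),\ Q_p=q\}.
\]

\begin{proposition}[PAC floor]\label{prop:det}
In a finite-state problem, $\gamma$ is PAC-attainable if and only if
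$u(\Theta)\le\gamma$ and $\bdim_\gamma(\Theta)<\infty$.
\end{proposition}

\begin{proof}[Proof sketch; full proof in Appendix~\ref{app:proofs}]
Treat each heavy input separately, at cost $u(\Theta)$. On the light inputs,
average independent runs of a minimax learner and round independently.
\end{proof}

In the agnostic demonstration model of \citet{multi}, an arbitrary law generates
an input $x$ and a nonempty set $A\subseteq\Y$ of correct answers. The learner
sees $x$ and one element $z\in A$. For a class $\mathcal H$ of set-valued
hypotheses, it must return with high probability a predictor $g$ such that
\[
\Pr[g(x)\notin A]\le\inf_{\sigma\in\mathcal H}\Pr[\sigma(x)\ne A]+\eps .
\]
Let $\Theta_{\mathcal H}$ have one reading for each $\sigma\in\mathcal H$. At $x$
this reading permits, for every allowed set $A$ and every $z\in A$, the state with
output $z$ and loss
$\frac12\bigl(1+\one\{y\notin A\}-\one\{\sigma(x)\ne A\}\bigr)$.

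\begin{corollary}[Agnostic learning from demonstrations]\label{cor:agnostic}
A class $\mathcal H$ on a finite label set is agnostically PAC learnable from
demonstrations if and only if $u(\Theta_{\mathcal H})\le1/2$ and
$\bdim_{1/2}(\Theta_{\mathcal H})<\infty$. For every $\mathcal H$, the limiting
minimax expected excess error is $2\max\{v(\B):\B\text{ persistent}\}-1$.
\end{corollary}

\begin{proof}
The problem is finite-state. Under the reading $\sigma$, the risk of $g$ is
$\frac12(1+\Pr[g(x)\notin A]-\Pr[\sigma(x)\ne A])$. Every data law is compatible
with every reading, so the worst case over readings produces the infimum over
$\sigma$. Apply Proposition~\ref{prop:det} and Theorem~\ref{thm:finite}.
\end{proof}

For finite label sets, this covers the degenerate classes excluded from the
characterization of \citet{multi}.

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{Summary.}
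Target blindness is an evident sufficient condition for ambiguity to cause a
floor. Our theorems show that a randomized form of it is also necessary. All
error that survives unlimited supervision is witnessed by priors under which the
outputs look like independent noise, and these priors give its exact amount.

\paragraph{Scope of the guarantees.}
The learner solves a minimax problem that can have exponential size, and we make
no claim of efficiency. The constant in Theorem~\ref{thm:finite}(b) comes partly
from compactness. For noisy channels, the upper and lower sample bounds match
only polynomially. The lower certificate in Proposition~\ref{prop:cert} concerns
the worst input law, which need not be $P$.

The finiteness of the alphabets cannot simply be dropped. \citet{brukhim} give an
unlearnable class on infinitely many labels with Natarajan dimension one, and for
it $w_d\le1/d$. For demonstrations with infinite answer sets, \citet{multi} rule
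out even scale-sensitive dimensions determined by finite subclasses.

\paragraph{Future work.}
We leave three questions open. The first is the optimal power of $1/\eps$ in
Theorem~\ref{thm:main}(b). The second is which convergence rates $R_m-R_\infty$
occur in finite-state problems. The third is the floor when the learner may
choose its queries to the judge.

\appendix
\section{Notation and Standard Facts}\label{app:notation}

For a prior $\pi$ on $n$ inputs, let $L(\pi):=\frac1n\sum_jb_j^\circ(\pi)$. For a
finite-valued random vector $V$, let $\Dep(V):=\sum_jI(V_j;V_{-j})$, where $I$ is
mutual information. The chain rule gives $\TC(V)\le\Dep(V)$. We put
$\Dep(\pi):=\Dep(Z)$.

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the fact that a change of
law moves the mean of a $[0,1]$-valued function by at most the total variation
distance. We also use two results from \citet[Theorems 2.5 and 6.12]{blm}.
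\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If, for each $y\in\Y$, the variable $G_y$ is an average of $M$ independent
$[0,1]$-valued variables, then
$\E\min_yG_y\ge\min_y\E G_y-\sqrt{\log C/(2M)}$.
\item If a nonnegative set function $F$ satisfies \eqref{eq:self}, and the random
set $D$ includes each index independently, then
$\log\E e^{\lambda F(D)}\le(e^\lambda-1)\E F(D)$ for all $\lambda>0$.
\end{enumerate}

\section{Deferred Proofs and Supporting Statements}\label{app:proofs}

\subsection{Proof of the entropic Sauer--Shelah inequality}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $g\colon[M]\to[0,\infty)$, let $\|g\|_0$, $\|g\|_1$, and $\|g\|_2$ be its
geometric, arithmetic, and quadratic means.

\emph{Step 1 (one coordinate).} We claim that if
$e^{-\lambda}g\le g'\le e^\lambda g$, then
\begin{equation}\label{eq:onedim}
(1-\rho)\|g\|_2+\rho\|g'\|_0\ \ge\
e^{-2\rho\lambda^2}\bigl((1-\rho)\|g\|_1+\rho\|g'\|_1\bigr).
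\end{equation}
The case $g=0$ is trivial. Otherwise normalize so that $\|g\|_1=1$, and put
$\sigma^2=\|g\|_2^2-1$. We use $\rho\le1/20$ and $\sqrt{1+t}\ge1+4t/9$ for
$0\le t\le1/4$.

If $\sigma^2\ge1/(4M)$, then
\[
(1-\rho)(\|g\|_2-1)\ge\frac{0.95}{9M}\ge\frac{e^{1/2}}{20M}\ge\rho\|g'\|_1,
\]
and \eqref{eq:onedim} follows.

If $\sigma^2<1/(4M)$, then $|g-1|<1/2$ everywhere, so
$\log g\ge(g-1)-(g-1)^2$. Write $g'=ge^{\psi}$ with $|\psi|\le\lambda$, and let
$\bar\psi$ be the mean of $\psi$. The inequalities $e^t\ge1+t$ and
$e^\psi\le1+\psi+\lambda^2$, together with Cauchy--Schwarz, give
\[
\|g'\|_0\ge1+\bar\psi-\sigma^2,\qquad
\|g'\|_1\le1+\bar\psi+\lambda\sigma+\lambda^2 .
\]
Hence $\|g'\|_1-\|g'\|_0\le\frac32(\lambda^2+\sigma^2)$. Let
$\Gamma=(1-\rho)+\rho\|g'\|_1\ge0.95$. The left side of \eqref{eq:onedim} is at
least
\[
\Gamma+\tfrac49(1-\rho)\sigma^2-\tfrac32\rho(\lambda^2+\sigma^2)
\ge\Gamma-\tfrac32\rho\lambda^2
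\ge\Gamma(1-1.6\rho\lambda^2)\ge\Gamma e^{-2\rho\lambda^2},
\]
where the last step uses $\rho\lambda^2\le1/80$.

\emph{Step 2 (induction).} Let $G_k(u,D)=\exp(\lambda\sum_{j\in D}\phi_j(u))$ for
$u\in F$, and $G_k(u,D)=0$ otherwise. For $i=k,\dots,1$, define
$G_{i-1}(u_{<i},D)$ as a mean of $G_i(u_{\le i},D)$ over $u_i$: the geometric mean
if $i\in D$, and the quadratic mean if $i\notin D$.

Both means are monotone and homogeneous. The means used to form $G_i$ do not
depend on whether $i\in D$. So adding $i$ to $D$ multiplies $G_i$ by a factor in
$[e^{-\lambda},e^\lambda]$. Apply \eqref{eq:onedim} with $u_{<i}$ and
$D\setminus\{i\}$ fixed, and then average over uniform $u$ and random $D$. This
gives $\E G_{i-1}\ge e^{-2\rho\lambda^2}\E G_i$. Jensen's inequality, applied first
in $D$ and then under $\mu$, yields
\[
\E G_k\ \ge\ \E_{\unif}\Bigl[\one_F\,e^{\rho\lambda\sum_j\phi_j}\Bigr]
\ \ge\ \exp\Bigl(\rho\lambda\,\E_\mu\sum_j\phi_j-\KL(\mu\|\unif)\Bigr).
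\]
It remains to show that $\Psi(D)\ge\log G_0(D)$ whenever $G_0(D)>0$.

\emph{Step 3 (the measure).} Generate $u\sim\nu$ one coordinate at a time. For
$i\in D$, draw $u_i$ uniformly. For $i\notin D$, draw it with probability
$G_i(u_{\le i},D)^2/(M\,G_{i-1}(u_{<i},D)^2)$. A positive geometric mean has only
positive entries. So $G_i>0$ along every generated path, and $\nu$ is supported on
$F$. Each coordinate in $D$ is uniform given all earlier coordinates, so $\nu_D$ is
uniform.

Given $u_{<i}$, the mean of $\log(G_i/G_{i-1})$ is
$\frac12\KL(\nu(\cdot\mid u_{<i})\|\unif)$. For $i\in D$ both quantities are zero,
and for $i\notin D$ this follows from the definition of $\nu$. Summing over $i$
gives
\[
\lambda\,\E_\nu\sum_{j\in D}\phi_j-\log G_0(D)=\tfrac12\KL(\nu\|\unif).\qedhere
\]
\end{proof}

\subsection{Duality, pinning, and lists}

The first two lemmas are standard, and we prove them in the form needed here.

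\begin{lemma}[Leave-one-out reduction]\label{lem:loo}
Let $n=m+1$. For $x\in\X^n$, let $T(x)=\sup_\pi L(\pi)$ over priors on $x$, with
$T(x)=0$ if there are none. There is a learner whose expected risk is at most
$\E_{X\sim P^n}T(X)$ in every environment with input law $P$.
\end{lemma}

\begin{proof}
Fix $x$. A strategy $\alpha$ consists of maps
$\alpha_j\colon\Z^{n-1}\to\Delta(\Y)$ for $j\in[n]$. Its cost against a scenario is
$\frac1n\sum_j\E\,\ell_j(\alpha_j(Z_{-j}))$. The strategies form a compact convex
set, and the cost is linear in $\alpha$. The least cost against a prior $\pi$ is
$L(\pi)$. By the minimax theorem \citep{sion}, some strategy $\alpha^x$ has cost at
most $T(x)$ against every scenario.

The learner inserts the test input at a uniformly random position $j$ among the
training inputs, obtaining a tuple $X$. It answers with $\alpha_j^X$ applied to the
training outputs. The resulting $n$ examples are i.i.d.\ and independent of $j$,
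and their states form a scenario on $X$. So the expected risk equals the expected
cost, which is at most $\E T(X)$.
\end{proof}

\begin{lemma}[Pinning]\label{lem:pin}
Let $V_1,\dots,V_n$ take values in a set of size $K'$, and let $n\ge Nk$. Choose
disjoint $k$-sets $J_1,\dots,J_N\subseteq[n]$ and an index $t\in[N]$ uniformly at
random. Put $J=J_t$, and let $\tau$ be the restriction of $V$ to
$J_1\cup\dots\cup J_{t-1}$. Then
\[
\E\,\Dep(V_J\mid\tau)\le\frac{k\log K'}{N},
\]
where $\Dep$ is evaluated on the conditional law given the random choices and
$\tau$. If $V$ is the output vector of a prior $\pi$, then the conditional law
$\pi'$ of $S_J$ is a prior on $x_J$, and
\[
\E\,\Dep(\pi')\le\frac{k\log K}{N},\qquad \E L(\pi')\ge L(\pi).
\]
\end{lemma}

\begin{proof}
Let $h(s)$ be the average of the conditional entropy $H(V_j\mid V_A)$ over indices
$j$ and $s$-sets $A\not\ni j$. It is nonincreasing and lies in $[0,\log K']$.
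Therefore
\[
\E\,\Dep(V_J\mid\tau)=\frac kN\sum_{t=1}^N\bigl(h((t-1)k)-h(tk-1)\bigr)
\le\frac{k\log K'}N .
\]
Outputs are independent given the scenario, so the outputs of $\pi'$ have the
conditional law of $Z_J$. For fixed blocks, the mean of $b_j^\circ(\pi')$ is
$r_j(\tau,Z_{J\setminus\{j\}})\ge b_j^\circ(\pi)$. Finally, $J$ is a uniform
$k$-set.
\end{proof}

Let $V_1,\dots,V_k$ be finite-valued with marginals $q_j$. To \emph{hide $V$ in
lists of length $M$}, draw $U$ uniformly from $[M]^k$, independently of everything
else. Set $\Lambda_j(U_j)=V_j$, and draw the other entries of
$\Lambda_j=(\Lambda_j(a))_{a\in[M]}$ independently from $q_j$. Each single list is
then an i.i.d.\ sample from $q_j$. Let $\mu_\Lambda$ be the conditional law of $U$
given all the lists.

\begin{lemma}[Lists]\label{lem:list}
We have $\E\,\KL(\mu_\Lambda\|\unif)\le\TC(V)$. If $V$ is the output vector of a
prior $\pi$, then also
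\[
\frac1k\sum_jr_j(\Lambda,U_{-j})\ \ge\
L(\pi)-\sqrt{\frac{2\,\Dep(\pi)}k}-\sqrt{\frac{\log C}{2M}} .
\]
\end{lemma}

\begin{proof}
Consider the reference law under which $U$ is uniform, the entries of $\Lambda_j$
have law $q_j$, and all these variables are independent. The density of
$(\Lambda,U)$ with respect to it is $\Pr[V=v]/\prod_jq_j(v_j)$, evaluated at
$v_j=\Lambda_j(U_j)$. The relative entropy is therefore $\TC(V)$, and the chain
rule gives the first claim.

Now let $V=Z$ and fix $j$. The pair $(\Lambda_{-j},U_{-j})$ determines $Z_{-j}$ and
is generated from it with independent randomness. Hence
$r_j(\Lambda,U_{-j})=r_j(Z_{-j},\Lambda_j)$. Put $g_y(z)=\E[\ell_j(y)\mid Z=z]$,
with value $0$ if $z$ has probability zero. A rule $\hat y(Z_{-j},\Lambda_j)$ has
expected loss $\E g_{\hat y}(Z)$.

Replace the law of $Z$ by $\mathrm{Law}(Z_{-j})\otimes q_j$. This changes the
expectation by at most $t_j=\sqrt{I(Z_j;Z_{-j})/2}$. Under the new law, $Z_{-j}$,
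$\Lambda_j$, and $U_j$ are independent. By (F1), the new expectation is at least
\[
\E\min_y\frac1M\sum_{a}g_y(Z_{-j},\Lambda_j(a))\ \ge\
\E\min_y\sum_{z}q_j(z)\,g_y(Z_{-j},z)-\sqrt{\frac{\log C}{2M}} .
\]
The last minimum is attained by a rule that depends only on $Z_{-j}$. Returning to
the original law shows that its expectation is at least $b_j^\circ(\pi)-t_j$.
Average over $j$ and use $\sum_j2t_j\le\sqrt{2k\,\Dep(\pi)}$.
\end{proof}

\subsection{Proofs for blind-mass bounds}

\begin{lemma}[From lists to independent priors]\label{lem:extract}
Suppose the channel is set-valued and $k$ is even. Let $(S,U)$ be finitely
supported, where $S$ is a scenario on $x\in\X^k$ and $U\in[M]^k$. Suppose that the
output of each $S_j$ is a fixed function of $U_j$. Let $\mu$ be the law of $U$, and
let $\kappa=\KL(\mu\|\unif)$.

Let $D$ be as in Lemma~\ref{lem:round}. Independently, let $A\subseteq[k]$ be a
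uniform subset whose size is uniform on $\{k/2+1,\dots,k\}$. Then, for
$0<\lambda\le1/2$,
\[
\frac1k\sum_jr_j(U_{-j})\ \le\
\frac{\E\,W^\circ(x_{A\cap D})}{\E|A\cap D|}+8\lambda+\frac{60M\kappa}{\lambda k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (random erasure).} For a law $\nu$ on $[M]^k$ and $j\in A$, compare
the conditional law of $U_j$ given $U_{A\setminus\{j\}}$ under $\nu$ with the
uniform law. Let $t_j^\nu(A)$ be the $\nu$-mean of the total variation distance,
and $\kappa_j^\nu(A)$ the $\nu$-mean of the relative entropy.

Let $a_s\ge0$ be the average of $\kappa_j^\nu(A)$ over $s$-sets $A$ and $j\in A$.
The chain rule along a random ordering gives $\sum_{s=1}^ka_s=\KL(\nu\|\unif)$.
Therefore
\[
\E_A\sum_{j\in A}\kappa_j^\nu(A)=\frac2k\sum_{s>k/2}s\,a_s\le2\,\KL(\nu\|\unif).
\]
Also $t_j^\nu\le\sqrt{\kappa_j^\nu/2}\le\lambda/2+\kappa_j^\nu/(4\lambda)$. So, for
every fixed $D$,
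\begin{equation}\label{eq:smooth}
\E_A\sum_{j\in A\cap D}t_j^\nu(A)\le
\frac\lambda2\,\E_A|A\cap D|+\frac{\KL(\nu\|\unif)}{2\lambda}.
\end{equation}

\emph{Step 2 (scores).} For $j\in A$, let
$g_j^A(u_A,y)=\E[\ell_j(y)\mid U_A=u_A]$, with value $0$ on null events. Define
\[
\beta_j^A(u)=\min_y\frac1M\sum_{a\in[M]}g_j^A\bigl((u_{A\setminus\{j\}},a),y\bigr),
\qquad
\phi_j(u)=\E_A\Bigl[\one\{j\in A\}\bigl(\beta_j^A(u)-\tfrac\lambda2\bigr)\Bigr].
\]
Then $|\phi_j|\le1$. Let $F$ be the support of $\mu$. For $\nu\in\Delta(F)$, define
a law $\pi^{\nu,A}$ by drawing $U_A\sim\nu_A$ and then drawing $S$ from its
original conditional law given $U_A$. Write $r_j^{\nu,A}$ for Bayes risks under this
law. Given $U_{A\setminus\{j\}}$, the mean of $\ell_j(y)$ is the average of $g_j^A$
under the $\nu$-conditional law of $U_j$. Hence
\begin{equation}\label{eq:compare}
\bigl|r_j^{\nu,A}(U_{A\setminus\{j\}})-\E_\nu\beta_j^A\bigr|\le t_j^\nu(A).
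\end{equation}

Take $\nu=\mu$, and put $\bar a=\Pr[j\in A]\ge1/2$. We have
$r_j(U_{A\setminus\{j\}})\ge r_j(U_{-j})$. So \eqref{eq:compare}, and
\eqref{eq:smooth} with $D=[k]$, give
\begin{equation}\label{eq:score}
\E_\mu\sum_j\phi_j\ \ge\ \bar a\sum_jr_j(U_{-j})-\lambda k-\frac\kappa{2\lambda}.
\end{equation}

\emph{Step 3 (independent priors).} Suppose $\nu\in\Delta(F)$ and $\nu_D$ is
uniform. Under $\pi^{\nu,A}$, the outputs indexed by $A\cap D$ are functions of
distinct independent coordinates of $U$. The law of $S_{A\cap D}$ is thus an
independent prior. Its leave-one-out value at $j$ is at least
$r_j^{\nu,A}(U_{A\setminus\{j\}})$. By \eqref{eq:compare} and \eqref{eq:smooth},
\[
f(D):=\E_AW^\circ(x_{A\cap D})\ \ge\
\E_\nu\sum_{j\in D}\phi_j-\frac{\KL(\nu\|\unif)}{2\lambda}.
\]
Taking the supremum over $\nu$ gives $\lambda f(D)\ge\Psi(D)$.

\emph{Step 4 (concentration).} The conditions \eqref{eq:self} are linear, so $f$
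inherits them from Lemma~\ref{lem:self}. Moreover, $\E f(D)\le\rho k$. By (F2),
$\log\E e^{\lambda f(D)}\le\lambda\E f(D)+\lambda^2\rho k$. Combining this with
Lemma~\ref{lem:round} and \eqref{eq:score} yields
\[
\E f(D)\ \ge\ \rho\bar a\sum_jr_j(U_{-j})-4\lambda\rho k-\frac{(1+\rho/2)\kappa}{\lambda}.
\]
Divide by $\E|A\cap D|=\rho\bar ak$, and use $\bar a\ge1/2$ and $\rho=1/(20M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the learner of Lemma~\ref{lem:loo}, and set
\[
M=\Bigl\lceil\frac{13\log C}{\eps^2}\Bigr\rceil,\quad
\lambda=\frac\eps{40},\quad
k=20M\Bigl\lceil4d+\frac5\eps\Bigr\rceil,\quad
N=\Bigl\lceil\frac{12000\,M\log K}{\eps^2}\Bigr\rceil,\quad
\iota=\frac{\log K}N .
\]
For a large enough universal $c$, the assumption on $m$ gives $n=m+1\ge Nk$.

Fix $x\in\X^n$ and a prior $\pi$ on $x$. Lemma~\ref{lem:pin} produces a prior $\pi'$
on a random block $J$, with $\E\,\Dep(\pi')\le\iota k$. Hide its outputs in lists of
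length $M$. Apply Lemma~\ref{lem:extract} to the conditional law of $(S_J,U)$ given
the lists. Taking expectations and using Lemma~\ref{lem:list} and Jensen's
inequality, we obtain
\[
L(\pi)\le\frac{\E\,W^\circ(x_G)}{\E|G|}
+8\lambda+\frac{60M\iota}{\lambda}+\sqrt{2\iota}+\sqrt{\frac{\log C}{2M}} .
\]
Here $G$ is the random subset $A\cap D$ of $J$, whose law depends on neither $x$ nor
$\pi$. Each of the last four terms is at most $\eps/5$. Take the supremum over $\pi$
and average over $x\sim P^n$. With $e(s)=\E_{X\sim P^s}W^\circ(X)$, the expected
risk is at most
\[
\frac{\E\,e(|G|)}{\E|G|}+\frac{4\eps}5 .
\]

Taking expectations in \eqref{eq:self} shows that $e(s)$ is nondecreasing and
$e(s)/s$ is nonincreasing. Hence
\[
e(s)\le\max\{s,d\}\,w_d^\circ(P)\le s\,w_d^\circ(P)+(d-s)_+ .
\]
Given $A$, the size $|G|$ is binomial with mean $s_0\ge\rho k/2\ge2d$. Since
$(d-s)_+\le(s_0/2-s)_+\le(s_0-s)^2/(2s_0)$, we get $\E(d-|G|)_+\le1/2$. Therefore
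\[
\frac{\E\,e(|G|)}{\E|G|}\le w_d^\circ(P)+\frac1{\rho k}\le w_d^\circ(P)+\frac\eps5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:general}]
\emph{Lower bounds.} Let $\pi$ be a prior on $x_D$, where $1\le s=|D|\le d$ and
$\TC(\pi)\le\eta$, possibly with $\eta=0$. Draw a scenario from $\pi$. Use the
environment that picks $j\in D$ uniformly and returns $(x_j,S_j)$. We may reveal the
sampled indices to the learner. Let $A$ be the set of training indices. It is
independent of the scenario, and $\Pr[j\in A]\le m/s$.

For a set-valued channel, the sample reveals only the indices and $Z_A$. For a
general channel, the same holds when the training indices are distinct, which fails
with probability at most $m^2/(2s)$. Thus
\begin{equation}\label{eq:lower}
sR_m\ \ge\ \sum_{j\in D}\E_A\,r_j(Z_A)-\chi,
\end{equation}
where $\chi=0$ for a set-valued channel and $\chi=m^2/2$ in general. For $j\notin A$
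we have $r_j(Z_A)\ge b_j^\circ$. So $sR_m\ge\sum_jb_j^\circ-m$ in the set-valued
case.

For the blind values, fix $j$. Let $g_y(z)=\E[\ell_j(y)\mid Z_D=z]$, with value $0$
on null events. Let $q$ be the product of the output marginals. It is within total
variation $t=\sqrt{\eta/2}$ of the law of $Z_D$. Let $g_y=\sum_{B\subseteq D}g_{y,B}$
be the orthogonal Hoeffding decomposition under $q$. Then
\[
\E_A\mathrm{Var}_q\bigl(\E_q[g_y\mid Z_A]\bigr)
=\sum_{B\ne\varnothing}\Pr[B\subseteq A]\,\E_qg_{y,B}^2
\le\frac ms\,\mathrm{Var}_q(g_y)\le\frac m{4s}.
\]
Sum over $y$ and apply Cauchy--Schwarz. Changing the law twice then gives
\[
\E_Ar_j(Z_A)\ge\E_A\E_q\min_y\E_q[g_y\mid Z_A]-t
\ge\min_y\E_qg_y-\tfrac12\sqrt{\tfrac{Cm}s}-t
\ge b_j-\tfrac12\sqrt{\tfrac{Cm}s}-2t .
\]
By \eqref{eq:lower}, $sR_m\ge\sum_jb_j-\frac12\sqrt{Cmd}-d\sqrt{2\eta}-\chi$. Now use
$dR_m\ge sR_m$, and take the supremum over $x$, $D$, and $\pi$. This proves all the
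stated lower bounds.

\emph{Upper bound in Theorem~\ref{thm:general}.} Let $\pi$ be a prior on $m+1$
inputs. Apply Lemma~\ref{lem:pin} with $k=d$ and
$N=\lfloor(m+1)/d\rfloor\ge m/(2d)$. If $\TC(\pi')\le\eta$, then
$L(\pi')\le w_d^\eta$. By Markov's inequality this condition fails with probability
at most $d\log K/(N\eta)$. Hence $L(\pi)\le w_d^\eta+2d^2\log K/(\eta m)$, and
Lemma~\ref{lem:loo} applies.

\emph{Limits.} The upper bounds give $R_\infty\le w_d^\eta$ for all $d$ and all
$\eta>0$, and $R_\infty\le w_d$ for set-valued channels. The lower bounds show that
the corresponding upper limits are at most $R_m$ for each fixed $m$.
\end{proof}

\subsection{Proofs for finite-state problems}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{(a)} We may assume $v(\B)>-\infty$. Take optimal $\omega$ and $(p_B)$. Draw
$B\sim\omega$, and then draw $S_1,\dots,S_d$ independently from $p_B$. This is a
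prior on the shattered tuple. Its outputs are i.i.d., and $Z_{-j}$ is independent of
$S_j$. Hence $b_j^\circ=v(\B)$ for all $j$, and the set-valued bound follows from
Theorem~\ref{thm:main}(a).

For a general channel, use the environment that picks a uniform index. The $m$
training indices and the test index are distinct except with probability at most
$m(m+1)/(2d)\le m^2/d$. When they are distinct, the expected loss is at least
$v(\B)$.

\emph{(b)} Fix $\eps\in(0,1)$. We construct $N$ and $c'>0$, depending only on $\St$
and $\eps$, with the following property.
\begin{quote}
$(\ast)$ If $\pi$ is a prior on $n\ge N^3k$ inputs, where $k\ge1$, then some family
with $v(\B)\ge L(\pi)-3\eps$ is shattered on a tuple of length at least $c'k$.
\end{quote}
This suffices. If $R_m>\gamma+3\eps$, Lemma~\ref{lem:loo} provides a prior on $m+1$
inputs with $L(\pi)>\gamma+3\eps$. Then $(\ast)$ gives
$\bdim_\gamma\ge c'\lfloor(m+1)/N^3\rfloor$. Rescaling $\eps$ proves (b).

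\emph{Step 1 (parameters).} Define $v_\xi(\B)$ like $v(\B)$, but require only that
all $Q_{p_B}$ lie within total variation $\xi$ of a common law. There are finitely
many families, and the constraint sets are compact. So there is $\xi>0$ such that
$v_\xi(\B)\le v(\B)+\eps$ for every $\B$, including those of value $-\infty$. Below
we choose integers $r$, $M$, and $N\ge2$ in this order, each large enough in terms of
$\St$, $\eps$, $\xi$, and its predecessors.

\emph{Step 2 (pin outputs).} Apply Lemma~\ref{lem:pin} to the outputs of $\pi$, with
$N$ blocks of size $N^2k$. This gives a random prior $\pi'$ on $N^2k$ inputs with
$\E\,\TC(\pi')\le Nk\log K$ and $\E L(\pi')\ge L(\pi)$. Let $q_j$ be its output
marginals.

\emph{Step 3 (pin states).} Apply Lemma~\ref{lem:pin} to the states of $\pi'$, with
$N$ blocks of size $k$. This gives a block $J$ and revealed states $\tau$ with
\begin{equation}\label{eq:statetc}
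\E\,\TC(S_J\mid\tau)\le\frac{k\log|\St|}N .
\end{equation}
Let $p_j^\tau$ be the law of $S_j$ given $\tau$. With $\pi'$ and the revealed indices
fixed, subadditivity of entropy gives
\[
\sum_jI(Z_j;\tau)\le I(Z;\tau)+\TC(\pi')\le Nk\log|\St|+\TC(\pi'),
\]
where the sum runs over all $N^2k$ indices. The block $J$ is uniform among at least
$(N^2-N)k$ unrevealed indices. Also
$I(Z_j;\tau)=\E_\tau\KL(Q_{p_j^\tau}\|q_j)$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:blindtype}
\E\,\frac1k\sum_{j\in J}\TV(Q_{p_j^\tau},q_j)\le\sqrt{\frac{\log(K|\St|)}{2(N-1)}} .
\end{equation}

\emph{Step 4 (copies and lists).} Keep $\pi'$ and the blocks fixed, and draw
independent copies $\tau_1,\dots,\tau_r$ of $\tau$. Given these, draw scenarios
$S^1_J,\dots,S^r_J$ independently, with $S^i_J$ from the conditional law given
$\tau_i$. Put $V_j=(S_j^1,\dots,S_j^r)$ for $j\in J$. Still conditionally on the
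$\tau_i$, hide $V$ in lists of length $M$. Total correlation adds over independent
vectors. So by \eqref{eq:statetc} and Lemma~\ref{lem:list}, the quantity
$\kappa=\KL(\mu_\Lambda\|\unif)$ satisfies
\[
\E\kappa\le\frac{rk\log|\St|}N .
\]

Let $\hat p_j^i\in\Delta(\St)$ be the empirical law of the $i$th components of the
entries of $\Lambda_j$, and let $B_j^i$ be its support. These components form an
i.i.d.\ sample from $p_j^{\tau_i}$. Hence
$\E\,\TV(\hat p_j^i,p_j^{\tau_i})\le\frac12\sqrt{|\St|/M}$. Put
\[
a_j=\min_y\frac1r\sum_{i=1}^r\ell_{\hat p_j^i}(y).
\]
The mean of $\ell_{p_j^\tau}$ over $\tau$ is the mean loss vector under $\pi'$, and
$b_j(\pi')\ge b_j^\circ(\pi')$. So (F1) gives
\[
\E\,\frac1k\sum_{j\in J}a_j\ \ge\
L(\pi)-\sqrt{\frac{\log C}{2r}}-\frac12\sqrt{\frac{|\St|}M}\ \ge\ L(\pi)-\eps
\]
for large $r$ and $M$.

Call $j\in J$ \emph{good} if $a_j\ge L(\pi)-2\eps$ and
$\TV(Q_{\hat p_j^i},q_j)\le\xi$ for all $i$. Since $a_j\in[0,1]$, the first condition
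holds for an expected fraction at least $\eps$ of $J$. By \eqref{eq:blindtype}, the
bound on the empirical laws, and Markov's inequality, the second fails for an
expected fraction at most $\eps/2$ once $M$ and $N$ are large. So the expected number
of good indices is at least $\eps k/2$.

For a good $j$, consider the family $\B_j=\{B_j^1,\dots,B_j^r\}$. Averaging those
$\hat p_j^i$ that have the same support shows that $v_\xi(\B_j)\ge a_j$. Hence
$v(\B_j)\ge L(\pi)-3\eps$.

\emph{Step 5 (shattering).} Apply Lemma~\ref{lem:round} to $\mu_\Lambda$, with
$\lambda=\eps/8$ and the constant functions $\phi_j=\one\{j\text{ is good}\}$. Let $g$
be the largest size of a set $D'$ of good indices such that the support of
$\mu_\Lambda$ projects onto $[M]^{D'}$. Then $\Psi(D)\le\lambda g$ for every $D$.
Consequently,
\[
\E g\ \ge\ \frac{\rho\eps k}2-2\rho\lambda k-\frac{rk\log|\St|}{\lambda N}
\ \ge\ \frac{\rho\eps k}8
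\]
for large $N$. Fix an outcome with $g\ge\rho\eps k/8$, and a corresponding set $D'$.

If $u$ is in the support of $\mu_\Lambda$, then $(\Lambda_j(u_j))_{j\in J}$ is a
possible value of $V$. Each of its $r$ components is therefore a scenario. It follows
that, for every $i$, every element of $\prod_{j\in D'}B_j^i$ is a scenario on
$x_{D'}$. At least a fraction $2^{-r|\St|}$ of the indices in $D'$ share the same
tuple $(B_j^1,\dots,B_j^r)$. Their common family is shattered on those indices. This
proves $(\ast)$ with $c'=2^{-r|\St|}\rho\eps/8$.

\emph{The formula for the floor.} A persistent family exists: if $s\in\theta(x)$,
then $\{\{s\}\}$ is shattered on every tuple $(x,\dots,x)$. Let $\gamma^\star$ be the
largest value of a persistent family. Shattering passes to subtuples, and there are
finitely many families. So $\bdim_\gamma<\infty$ exactly when
$\gamma\ge\gamma^\star$. Part (a) gives $R_\infty\ge\gamma^\star$, and part (b) gives
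$R_\infty\le\gamma^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
\emph{Necessity.} If $\gamma$ is PAC-attainable, then $R_\infty\le\gamma$, so
$\bdim_\gamma<\infty$. Suppose $u(\Theta)>\gamma+\eps$, and take $x$ and $q$ that
witness this. For each $y$ there is an environment concentrated at $x$, with output
law $q$, in which $y$ has risk above $\gamma+\eps$. These environments have the same
sample law. Some $y$ is returned at $x$ with probability at least $1/C$. The learner
therefore fails for $\delta<1/C$.

\emph{Sufficiency.} Fix $\eps,\delta>0$, and note that $\gamma\ge u(\Theta)\ge0$. Only
finitely many collections $\{\theta(x):\theta\in\Theta\}$ occur as $x$ varies. By
compactness there is $\xi>0$ such that, for all $x$ and $\hat q$,
\begin{equation}\label{eq:local}
\min_y\ \max\{\ell_p(y):\ \theta\in\Theta,\ p\in\Delta(\theta(x)),\
\TV(Q_p,\hat q)\le\xi\}\le u(\Theta)+\eps .
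\end{equation}
Let $\zeta=\delta\eps^2/10$. Each of the five probabilistic statements below fails
with probability at most $\delta/5$, for sample sizes that do not depend on the
environment.

First, uniform convergence over singletons lets an initial sample estimate every
$P(x)$ within $\zeta/2$. Let $G$ be the set of inputs with empirical mass at least
$\zeta$. Then $|G|\le1/\zeta$, each input in $G$ has mass at least $\zeta/2$, and each
other input has mass at most $2\zeta$.

Second, a fresh sample estimates the output law at every $x\in G$ within $\xi$.
Answering with a minimizer of \eqref{eq:local} gives conditional risk at most
$\gamma+\eps$ on $G$. If $P(\X\setminus G)<\eps$, the remaining inputs add at most
$\eps$ to the risk, whatever is predicted there. So assume $P(\X\setminus G)\ge\eps$.

Third, another fresh sample contains any prescribed number of examples outside $G$.
These are drawn from the law conditioned on $X\notin G$, which is again an
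environment.

Fourth, since $R_\infty\le\gamma$, some learner has expected risk at most
$\gamma+\eps$ at a fixed sample size. Run it on many disjoint groups of those examples
and average the predictors. By Hoeffding's inequality, the average has conditional
risk at most $\gamma+2\eps$.

Fifth, draw one answer from this average independently at each $x\notin G$. The
resulting risk has variance at most $\sum_{x\notin G}P(x)^2\le2\zeta$. By Chebyshev's
inequality, it exceeds its mean by at most $\eps$.

The final predictor is deterministic, and its risk is at most $\gamma+3\eps$ with
probability at least $1-\delta$.
\end{proof}

\end{document}
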